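\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\T{\mathcal{T}}
\def\dd{\,\mathrm{d}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\textbf{A Uniform Asymptotic Wishart Formula for\\ High-Dimensional Bingham Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be the scatter matrix of $n$ independent observations from the Bingham distribution on the unit sphere in $\R^d$ with matrix parameter $\Sigma$. We obtain a formula for the density of this sufficient statistic whose relative error tends to zero as $n\to\infty$, uniformly over all dimensions $2\le d\le n-2$, all $\Sigma$, and all points of the sample space. The number of parameters may therefore be of order $n^2$, and $S$ may be strongly spiked, nearly singular, or far in the tails. The formula is a Wishart-type density multiplied by a factor that is computed from one convex minimization and one-dimensional integrals. For $d\ge n-1$ the corresponding formula holds uniformly outside any fixed conical neighborhood of one exceptional ray of spectra. These results follow from a local limit theorem, at the origin, for the entire diagonal of a randomly rotated traceless symmetric matrix; the only assumption is that the matrix, scaled to have unit Frobenius norm, stays away from the traceless matrices of rank two. We also obtain in closed form the asymptotic volume of the set of unit-norm tight frames, for $2\le d\le n-2$.
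\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n$ be independent observations from a Bingham distribution \cite{Bingham} on the unit sphere in $\R^d$, $d\ge2$. Relative to the uniform distribution, each observation has the density $[\Psi_d(\Sigma)]^{-1}\exp(x'\Sigma x)$, where $\Sigma$ is a symmetric matrix and $\Psi_d(\Sigma)$ is the normalizing constant. The sufficient statistic for $\Sigma$ is the \textit{scatter matrix}
$$
S=x_1x_1'+\cdots+x_nx_n'.
$$
It plays the part that the Wishart matrix plays for normal data, but its density has no known closed form. Already for $d=2$ and $\Sigma=0$, finding that density is Pearson's problem of the planar random walk.

The characteristic function of $S$ is $[\Psi_d(\Sigma+iT)/\Psi_d(\Sigma)]^n$, so the problem is one about the normalizing constant. Kume and Wood \cite{KumeW} gave saddlepoint approximations to $\Psi_d$, and Bagyan and Richards \cite{BR} gave complete asymptotic expansions as $d\to\infty$, assuming only that the Frobenius norm of the argument is $O(d^{r/2})$ with $r<1$. To recover the density one must invert the $n$th power of $\Psi_d$ in about $d^2/2$ variables. Even for $\Sigma=0$ the relevant $T$ have norm about $d^2n^{-1/2}$, which is outside the range of those expansions unless $n\gg d^3$. The usual tool for such an inversion is the saddlepoint method \cite{Daniels,BN}. Its accuracy in growing dimension was studied by Tang and Reid \cite{TR} and by Katsevich \cite{Kat}. The latter obtains, under regularity conditions, a relative error of order $p^2/n$ for a $p$-dimensional statistic, which here calls for $n\gg d^4$. When $\Sigma=0$, the nonzero eigenvalues of $S$ are those of a sample correlation matrix, and there are limit theorems for their empirical distribution and their extremes with $d$ proportional to $n$ \cite{Jiang,PY}. Such theorems concern typical samples and do not give the density.

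In this article we find the density up to a factor $1+o(1)$ as soon as $n\ge d+2$, with no condition on $\Sigma$ or on the point of evaluation. The density is a Wishart-type kernel multiplied by a correction factor $g_n(\Lambda)$, where $\Lambda$ is a traceless matrix formed from the eigenvalues of $S$. This factor is the density at the origin of the diagonal of $U'\Lambda U$, for a uniformly distributed orthogonal matrix $U$. The law of that diagonal is the subject of Schur's problem; see Coquereaux, McSwiggen, and Zuber \cite{CMZ} for exact results and for the difficulties of the real case, and Meckes and Meckes \cite{MM} for normal approximations. Normal approximation does not suffice for a uniform result. If a few eigenvalues carry a fixed share of the Frobenius norm of $\Lambda$, as they do for data with strong principal components, then the diagonal entries are not asymptotically normal, and this can change $g_n(\Lambda)$ by a factor exponential in $n$.

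Our formula is built on a maximum entropy distribution, in the spirit of the saddlepoint method and of Barvinok and Hartigan \cite{BH}, but the proof uses no multidimensional Fourier inversion. We delete the rows and columns of $U'\Lambda U$ one at a time and show that an explicit function solves the resulting recursion with summable errors. Exchangeability of the rows then shows that the remaining factor is determined by the limiting law of an array of bilinear forms, and the classical central limit theorem identifies it. The plan of solving a recursion approximately and fixing the last factor by normalization has a precedent in the work of Liebenau and Wormald \cite{LW} on graphs with given degrees.

Section \ref{sec_g} contains the formula for $g_n(\Lambda)$, Theorem \ref{th_main}. In Section \ref{sec_S} we deduce the formula for the density of $S$, Theorem \ref{th_S}, and specialize it to tight frames. Section \ref{sec_app} discusses statistical consequences, and the proofs are collected in the appendix.

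\section{Asymptotic evaluation of the correction factor}
\label{sec_g}

Let $\T_n$ be the space of traceless real symmetric $n\times n$ matrices, and let $\|\cdot\|$ be the Frobenius norm. For nonzero $\Lambda\in\T_n$ with extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$, put
\begin{equation}
\label{eq_eta}
\eta(\Lambda)=\Big(1-\frac{(\lambda_{\max}-\lambda_{\min})^2}{2\|\Lambda\|^2}\Big)^{1/2}.
\end{equation}
This is the distance from $\Lambda/\|\Lambda\|$ to the set $\mathcal E$ of matrices with spectrum $(c,-c,0,\ldots,0)$, $c\ge0$. Thus $\eta(\Lambda)>0$ exactly when $\Lambda$ has rank at least three.

Delta functions are always understood through the coarea formula. That is, $\delta(F(x))\dd x$ is the induced surface measure on the regular part of $\{F=0\}$, divided by the normal Jacobian of $F$. Let $\dd U$ be the Haar probability measure on the orthogonal matrices $U=(u_1,\ldots,u_n)$. On the open set where $u_i'\Lambda u_j\ne0$ for all $i\neq j$, define
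\begin{equation}
\label{eq_g}
\sigma_\Lambda(\mathrm{d}U)=\prod_{j=2}^n\delta(u_j'\Lambda u_j)\dd U,\qquad g_n(\Lambda)=\int\sigma_\Lambda(\mathrm{d}U).
\end{equation}
The $n$ diagonal entries of $U'\Lambda U$ sum to zero, so $\sigma_\Lambda$ is invariant under permutations of the columns of $U$.

\begin{lemma}
\label{lem_fixed}
For $n\ge5$, the function $g_n$ is finite, positive, and continuous on the set of matrices in $\T_n$ of rank at least three.
\end{lemma}

For $\Lambda\in\T_n$ of rank at least three and positive definite $A$, let
\begin{equation}
\label{eq_Z}
Z(\Lambda,A)=\frac1{(2\pi)^{n/2}}\int_{\R^n}\delta(h'\Lambda h)\,e^{-h'Ah/2}\dd h=\frac1{2\pi}\int_{-\infty}^\infty\det(A-2it\Lambda)^{-1/2}\dd t,
\end{equation}
the second equality being Fourier inversion. Define $\rho(\Lambda)$ by the convex problem
\begin{equation}
\label{eq_rho}
\log\rho(\Lambda)=1+\min_{A>0}\big\{\log Z(\Lambda,A)+\tfrac12\tr(A-I)\big\}.
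\end{equation}

\begin{lemma}
\label{lem_min}
The minimum in \eqref{eq_rho} is attained, and any two minimizers differ by a multiple of $\Lambda$. Exactly one minimizer $A$ satisfies $\tr(A^{-1}\Lambda)=0$, and it commutes with every orthogonal matrix that commutes with $\Lambda$. Let $\nu=\nu_\Lambda$ be the probability measure proportional to $\delta(h'\Lambda h)e^{-h'Ah/2}\dd h$. Then
$$
\E_\nu(hh')=I,\qquad \tr A=n-2,\qquad \rho(\Lambda)=Z(\Lambda,A).
$$
\end{lemma}

Let $H$ be the self-adjoint operator on symmetric matrices for which
$$
\tr\big(X\,H(X)\big)=\tfrac12\Var_\nu(h'Xh).
$$
Its kernel is spanned by $\Lambda$. Let $D(\Lambda)$ be the product of its nonzero eigenvalues, and set
\begin{equation}
\label{eq_ghat}
\widehat g_n(\Lambda)=\sqrt2\,(n-1)!\,\|\Lambda\|\,\rho(\Lambda)^n\,D(\Lambda)^{-1/2}.
\end{equation}

\begin{theorem}
\label{th_main}
For every $\eta_0\in(0,1)$,
$$
\lim_{n\to\infty}\ \sup_{\Lambda\in\T_n:\ \eta(\Lambda)\ge\eta_0}\ \bigg|\frac{g_n(\Lambda)}{\widehat g_n(\Lambda)}-1\bigg|=0 .
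$$
\end{theorem}

The condition on $\Lambda$ excludes only a conical neighborhood of $\mathcal E$, where the integral \eqref{eq_Z} diverges. It holds with $\eta_0=1/2$ whenever $\lambda_{\min}$ or $\lambda_{\max}$ is a repeated eigenvalue.

All ingredients of \eqref{eq_ghat} are one-dimensional integrals. Let $\Lambda=\diag(\lambda)$ and $A=\diag(a)$, and write $R_j=(a_j-2it\lambda_j)^{-1}$. Averages over $t$ are taken with weight proportional to the last integrand in \eqref{eq_Z}. The minimizers are characterized by the condition that each $R_j$ has average one. The moment $J_{ij}=\E_\nu(h_i^2h_j^2)$ is the average of $R_iR_j$ if $i\ne j$, and of $3R_j^2$ if $i=j$. Since $\nu$ is invariant under changes of sign of the coordinates,
$$
D(\Lambda)=\det\Big(\tfrac12(J-\mathbf 1\mathbf 1')+\frac{\lambda\lambda'}{\lambda'\lambda}\Big)\prod_{i<j}J_{ij}.
$$

\section{Asymptotic evaluation of the density of the scatter matrix}
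\label{sec_S}

Let $n\ge5$ and $q=\min(n,d)$. Write $S=V\diag(l_1,\ldots,l_q)V'$, where $l_1\ge\cdots\ge l_q>0$ and the columns of $V$ are orthonormal, with independent random signs. Since $\tr S=n$, the matrix
$$
\Lambda_S=\diag(l_1,\ldots,l_q,0,\ldots,0)-I_n
$$
belongs to $\T_n$. We write $\Gamma_q$ for the multivariate gamma function.

\begin{proposition}
\label{prop_exact}
If $n\ge d$, then the density of $S$ on $\{S>0,\ \tr S=n\}$, with respect to Lebesgue measure in the entries $s_{ij}$, $i\le j$, other than $s_{dd}$, is
\begin{equation}
\label{eq_f}
f(S;\Sigma)=\frac{\Gamma(d/2)^n}{\Gamma_d(n/2)}\,\frac{e^{\tr(\Sigma S)}}{\Psi_d(\Sigma)^n}\,(\det S)^{(n-d-1)/2}\,g_n(\Lambda_S).
\end{equation}
For every $d\ge2$, the density of $(l_1,\ldots,l_{q-1},V)$, with respect to Lebesgue measure and the uniform distribution of $V$, is
\begin{equation}
\label{eq_roots}
\frac{\pi^{q^2/2}\,\Gamma(d/2)^n}{\Gamma_q(n/2)\Gamma_q(d/2)}\,\frac{e^{\tr(\Sigma S)}}{\Psi_d(\Sigma)^n}\,g_n(\Lambda_S)\prod_{j=1}^ql_j^{(|n-d|-1)/2}\prod_{i<j}(l_i-l_j).
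\end{equation}
\end{proposition}

Let $\widehat f(S;\Sigma)$ be the result of replacing $g_n$ by $\widehat g_n$ in \eqref{eq_f}.

\begin{theorem}
\label{th_S}
There is a numerical sequence $\epsilon_n\to0$ such that
$$
\bigg|\frac{f(S;\Sigma)}{\widehat f(S;\Sigma)}-1\bigg|\le\epsilon_n
$$
for all large $n$, all $2\le d\le n-2$, all symmetric $\Sigma$, and all positive definite $S$ with trace $n$. Moreover, for each $\eta_0>0$, replacing $g_n$ by $\widehat g_n$ in \eqref{eq_roots} incurs a relative error that tends to zero uniformly over all $d\ge2$, all $\Sigma$, and all $S$ with $\eta(\Lambda_S)\ge\eta_0$.
\end{theorem}

The first assertion cannot be extended to $d=n-1$. In that case the sample space contains $S=\diag(2,1,\ldots,1)$, for which $\Lambda_S\in\mathcal E$ and $\widehat f$ is undefined.

Unit vectors $x_1,\ldots,x_n$ form a \textit{tight frame} if $S=(n/d)I_d$; see Cahill, Mixon, and Strawn \cite{CMS} for the geometry of the set of such frames. We measure the volume of that set by $v_{n,d}=f\big((n/d)I_d;0\big)$. This is the limiting probability, per unit volume, that $n$ uniform random unit vectors have their scatter matrix in a shrinking neighborhood of $(n/d)I_d$. Write $[k]=\frac12k(k+1)-1$, and let $\mathrm B$ be the beta function.

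\begin{corollary}
\label{cor_frames}
As $n\to\infty$, uniformly in $2\le d\le n-2$,
$$
v_{n,d}\sim\frac{\Gamma(d/2)^n\,(n-1)!}{\Gamma_d(n/2)}\Big(\frac nd\Big)^{d(n-d-1)/2}\Big(\frac{2n(n-d)}{d\,D_{n,d}}\Big)^{1/2}\rho_{n,d}^{\,n},
$$
where
\begin{align*}
\rho_{n,d}&=\frac{d^{d/2}(n-d)^{(n-d-2)/2}}{(n-2)^{n/2}\,\mathrm B\big(d/2,(n-d)/2\big)},\\
D_{n,d}&=\Big(\frac n{n-2}\Big)^{[n]}\Big(\frac d{d+2}\Big)^{[d]}\Big(\frac{n-d}{n-d+2}\Big)^{[n-d]}.
\end{align*}
\end{corollary}

\section{Implications for applications}
\label{sec_app}

Suppose that $d\le n-2$. Since the error in Theorem \ref{th_S} is relative and uniform, the integral of $\widehat f$ over any Borel set gives the probability of that set within a factor $1\pm\epsilon_n$, however small the probability is. This covers the size and the power, at every alternative, of every test based on $S$. It also covers conditional tests, because a uniform bound on the ratio of two densities passes to the conditional densities.

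The maximum likelihood estimator of a traceless $\Sigma$ solves $S=n\nabla\log\Psi_d(\widehat\Sigma)$ and is a smooth one-to-one function of $S$. A change of variables therefore gives its density with the same relative error. This is a counterpart of Barndorff-Nielsen's formula \cite{BN} for a model that may have nearly $n^2/2$ parameters.

The factor $\widehat g_n(\Lambda_S)$ does not involve $\Sigma$, and its computation requires at most $q+1$ distinct unknowns $a_j$. For data such as the cortical surfaces of Dryden \cite{Dryden}, where $d=62{,}501$ greatly exceeds $n$, the size of the computation is thus governed by $n$. There the second part of Theorem \ref{th_S} applies, and its condition can be read from the observed eigenvalues through \eqref{eq_eta}. The parameter enters only through the exact factor $e^{\tr(\Sigma S)}\Psi_d(\Sigma)^{-n}$, for which the methods of \cite{BR,KumeW} are available.

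Our proof gives no rate for $\epsilon_n$, so we record two checks. If $\Lambda=\diag(n-1,-1,\ldots,-1)$, then the Dirichlet distribution gives $g_n(\Lambda)=n^{1-n/2}\pi^{-n/2}\Gamma(n/2)$, while $\rho(\Lambda)=\rho_{n,1}$ and $D(\Lambda)=D_{n,1}$. The ratio $\widehat g_n/g_n$ is $1.023$, $0.994$, and $0.998$ for $n=5$, $10$, and $100$. For $d=2$, Corollary \ref{cor_frames} reduces to $v_{n,2}\sim4/(\pi n)$, in agreement with Rayleigh's approximation for the planar walk.

The first example also shows why the minimization in \eqref{eq_rho} cannot be replaced by a normal approximation. There $\|\Lambda\|\rho(\Lambda)/e\to(2\pi e)^{-1/2}\simeq0.242$. For tight frames with $d\to\infty$ and $n-d\to\infty$, the limit is the normal value $(4\pi)^{-1/2}\simeq0.282$. In \eqref{eq_ghat} this quantity is raised to the $n$th power.

\appendix

\section{Appendix: Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. For an orthogonal matrix $U$, we write $\Lambda_k$ for the compression of $\Lambda$ to the span of $u_1,\ldots,u_k$. It is determined by $u_{k+1},\ldots,u_n$, and it is traceless on the support of $\sigma_\Lambda$. The uniform probability measure on a unit sphere is denoted by $\mathrm du$.

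\subsection{The proofs of Lemmas \ref{lem_fixed} and \ref{lem_min}}

Let $e_r(\Lambda^2)$ be the $r$th elementary symmetric function of the eigenvalues of $\Lambda^2$. Along with Lemma \ref{lem_fixed} we shall prove that, for $n\ge5$ and $\Lambda$ of rank at least three,
\begin{equation}
\label{eq_iter}
\sigma_\Lambda(\mathrm dU)=\delta(u_n'\Lambda_nu_n)\dd u_n\cdots\delta(u_2'\Lambda_2u_2)\dd u_2\dd u_1,
\end{equation}
where $u_k$ ranges over the unit sphere orthogonal to $u_{k+1},\ldots,u_n$, and that
\begin{equation}
\label{eq_fixed}
g_n(\Lambda)\le C_n/e_3(\Lambda^2)\qquad\text{if }\|\Lambda\|=1.
\end{equation}

\noindent\textit{Proof of Lemma \ref{lem_fixed}}:
Constants in this proof may depend on the dimension. Haar measure is obtained by choosing $u_n,u_{n-1},\ldots$ successively and uniformly. Hence $\sigma_\Lambda$ is the restriction of the right side of \eqref{eq_iter} to the open set used in \eqref{eq_g}. Let $\bar g_n(\Lambda)$ be the unrestricted mass. It is homogeneous of degree $1-n$, $\bar g_2(\Lambda)=c/\|\Lambda\|$, and
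\begin{equation}
\label{eq_rec}
\bar g_k(\Lambda)=\int\bar g_{k-1}(\mu)\,\delta(u'\Lambda u)\dd u,
\end{equation}
where $\mu=\mu(u)$ is the compression of $\Lambda$ to $u^\perp$. Define nonnegative polynomials on $\T_k$ by
$$
p_2=\|\Lambda\|^2,\qquad p_4=e_3(\Lambda^2)\,(4\tr\Lambda^4-\|\Lambda\|^4),\qquad p_k=e_3(\Lambda^2)\quad(k=3,\ k\ge5).
$$
We show by induction that $\bar g_k$ is positive and continuous on $\{p_k>0\}$, and that $\bar g_k\le C_\epsilon\,p_k^{-\epsilon}$ for every $\epsilon>0$ when $\|\Lambda\|=1$.

Let $k\ge3$, $\Lambda=\diag(\lambda)$, $\|\Lambda\|=1$, and $p_k(\Lambda)>0$. In the variables $\zeta_j=u_j^2$, the measure $\delta(u'\Lambda u)\dd u$ becomes $c\prod\zeta_j^{-1/2}\dd\zeta$ on the polytope
$$
Y=\Big\{\zeta\ge0:\ \sum\zeta_j=1,\ \sum\lambda_j\zeta_j=0\Big\}.
$$
This polytope contains a relative ball of radius $1/k$ about $(1/k,\ldots,1/k)$. Since $\det(x-\mu)=\sum_j\zeta_j\prod_{i\ne j}(x-\lambda_i)$, the function $p(\zeta)=p_{k-1}(\mu)$ is a polynomial.

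\textit{Step 1: $p$ does not vanish identically on $Y$.} Compression lowers the rank by at most two, which settles $k=3$. For $k=4$, if $\det\mu$ vanishes on $Y$, then the nonzero vector $(\prod_{i\ne j}\lambda_i)_j$ is proportional to $\lambda$. This makes all $\lambda_j^2$ equal, contrary to $p_4>0$. For $k\ge5$, $\mu$ has rank at least three if $\Lambda$ is invertible, or if $u$ is in the kernel of $\Lambda$. For $k=5$ we must also find a $\mu$ whose spectrum is not of the form $(c,c,-c,-c)$. At the barycenter, the eigenvalues of $\mu$ are the critical points of $\det(x-\Lambda)$. A multiple critical point of a real-rooted polynomial is a root, so that form would require two triple roots or $\Lambda=0$.

\textit{Step 2: negative moments of $p$.} We use two standard inequalities. By \L ojasiewicz's inequality \cite[Section 2.6]{BCR}, if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_2$ vanishes wherever $F_1$ does, then $|F_1|\ge c|F_2|^C$. Applied to the maximum of $p$ over the above ball, it gives $\max_Yp\ge c\,p_k^C$. By Brudnyi and Ganzburg \cite{BG}, a polynomial of degree $m$ on an $r$-dimensional convex body $Y$ satisfies $\sup_Y|p|\le(4r|Y|/|Y'|)^m\sup_{Y'}|p|$ for every measurable $Y'\subset Y$. Consequently $\int_Yp^{-\theta}\dd\zeta\le Cp_k^{-C}$ for some $\theta>0$.

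For $\alpha>1/3$, the integral $\int_Y\prod\zeta_j^{\alpha-1}\dd\zeta$ is at most a constant times the supremum of the density of $\sum\lambda_j\gamma_j$, where the $\gamma_j$ are independent gamma variables of shape $\alpha$. Since $\tr\Lambda=0$ implies $e_2(\Lambda^2)\ge c$, Fourier inversion bounds it by
$$
C\int\big(1+ct^4+e_3(\Lambda^2)t^6\big)^{-\alpha/2}\dd t.
$$
Taking $\alpha=1/2$, and then $\alpha=2/5$ together with H\"older's inequality, we get
\begin{equation}
\label{eq_neg}
\int\delta(u'\Lambda u)\dd u\le C_\epsilon\,p_k^{-\epsilon},\qquad\int p^{-\theta/6}\,\delta(u'\Lambda u)\dd u\le Cp_k^{-C}.
\end{equation}

\textit{Step 3: negative moments of $\|\mu\|$.} On the quadric $u'\Lambda u=0$ we have $\Lambda=\mu+uv'+vu'$ with $v=\Lambda u\perp u$. Hence $1=\|\mu\|^2+2|v|^2$, and $\|\mu\|$ is at least the third singular value of $\Lambda$, so $\|\mu\|\ge c\,p_k^{1/2}$. Suppose that $\|\mu(u_0)\|$ and $\|\mu(u)\|$ are at most $x\le1/2$, and let $P=I-uu'$ and $v_0=\Lambda u_0$. Then
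$$
\sqrt2\,|Pu_0|\,|Pv_0|\le\|P(u_0v_0'+v_0u_0')P\|\le2x,
$$
so $u$ is within $Cx$ of $\pm u_0$ or $\pm v_0/|v_0|$. By Crofton's formula, the quadric has volume at most $Cx^{k-2}$ in these four balls. Also $|v|\ge1/2$ where $\|\mu\|\le1/2$. Summing over dyadic $x$ and using \eqref{eq_neg}, we obtain
\begin{equation}
\label{eq_neg2}
\int\|\mu\|^{2-k}\,\delta(u'\Lambda u)\dd u\le C_\epsilon\,p_k^{-\epsilon}.
\end{equation}

By induction, $\bar g_{k-1}(\mu)\le C_\epsilon\|\mu\|^{2-k}p^{-\epsilon}$. Apply H\"older's inequality in \eqref{eq_rec}, with exponent $\theta/(6\epsilon)$ on the factor $p^{-\epsilon}$. By \eqref{eq_neg}, \eqref{eq_neg2}, and the lower bound on $\|\mu\|$, we get $\bar g_k\le C_\epsilon p_k^{-C\epsilon}$, as required. The same estimates bound $\bar g_{k-1}(\mu)\prod\zeta_j^{-1/2}$ in $L^r(Y)$ for some $r>1$, locally uniformly on $\{p_k>0\}$. Parametrize $Y$ by $k-2$ of the coordinates. By Step 1 and induction the integrand is, at almost every point, continuous in $\lambda$, so continuity follows from uniform integrability. Positivity is clear.

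\textit{Step 4: the restriction in \eqref{eq_g} removes no mass.} By Step 1, $p_k(\Lambda_k)>0$ for all $k$, almost everywhere. We claim that if $k\ge3$, $p_k(\Lambda)>0$, and $b\neq0$, then almost everywhere $u_j'b\ne0$ for all $j\le k$. A quadric of rank at least three meets a hyperplane in a null set. So, almost everywhere, $u_k'b\ne0$ and $b$ has a nonzero projection on $u_k^\perp$. This reduces the claim to $k=3$. In that case $u_1'b=0$ confines $u_1$, and then $u_3$, to a finite set, and likewise for $u_2$.

Applying the claim to $\Lambda_{k-1}$ and $b=\Lambda_ku_k$ shows that $u_j'\Lambda u_k\ne0$ for $j<k$ and $k\ge4$. The product of the three remaining entries is $\frac12\det\Lambda_3\ne0$. This proves \eqref{eq_iter}, and so $g_n=\bar g_n$. $\Box$

\bigskip

\noindent\textit{Proof of Lemma \ref{lem_min}}:
In polar coordinates,
\begin{equation}
\label{eq_polar}
(n-2)\,Z(\Lambda,A)=\int(u'Au)^{-(n-2)/2}\,\delta(u'\Lambda u)\dd u.
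\end{equation}
Thus $Z\ge c(\tr A)^{-(n-2)/2}$, and a minimizing sequence is bounded. By Fatou's lemma, a limit point $A\ge0$ has an objective value no larger than the infimum. The kernel of $A$ contains no point $u_0$ of the quadric. Otherwise $u'Au\le C|u-u_0|^2$, the ball of radius $x$ about $u_0$ has measure at least $cx^{n-2}$, and \eqref{eq_polar} diverges. Hence $\Lambda$ is definite on the kernel of $A$, and $A+t\Lambda>0$ for some $t$. Adding $t\Lambda$ does not change the objective, so the minimum is attained.

The objective has Hessian $X\mapsto\frac14\Var(h'Xh)$. This vanishes only on multiples of $\Lambda$, because an indefinite quadratic form of rank at least three is determined up to a factor by its zero set. On the bounded interval where $A+t\Lambda>0$, the function $\log\det(A+t\Lambda)$ has exactly one critical point. This gives the normalized minimizer, and its uniqueness gives the commutation property.

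The first-order condition is $\E_\nu(hh')=I$. Under $\nu$, the variable $h'Ah$ has the $\chi^2_{n-2}$ distribution and is independent of $h/|h|$. Therefore $\tr A=n-2$ and $\rho=Z$. $\Box$

\medskip

Appending zero eigenvalues to $\Lambda$ leaves $\eta$ and $\rho$ unchanged and appends independent standard normal coordinates to $\nu$, since $A\oplus I$ satisfies the first-order condition. Also, $\rho$ is homogeneous of degree $-1$.

\subsection{Dimension-free bounds for the measure $\nu$}

Let $L(\Lambda)=1+\log(1/\eta(\Lambda))$. The integrand in \eqref{eq_Z} may decay slowly and oscillate, so we first move the contour. Constants in this subsection and the next are absolute unless stated otherwise.

Let $\Theta\in\T_n$ have unit norm and rank at least three. Order its eigenvalues so that $|\theta_1|\ge|\theta_2|\ge\cdots$, with $\theta_j=0$ for $j>n$. For real $t$, put
$$
N(t)=\sum_j\frac{t^2\theta_j^2}{1+t^2\theta_j^2},\qquad b(t)=\sum_j\frac{t\theta_j}{1+t^2\theta_j^2},\qquad s=(1+N^2+b^2)^{1/2},
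$$
and define the contour $z(t)=t\big(i-b/(4s)\big)$. Let $m(z)=\det(I-z\Theta)^{-1/2}$ and $m_r(t)=\prod_{j\le r}(1+t^2\theta_j^2)^{-1/4}$.

\begin{lemma}
\label{lem_contour}
We have $|z'(t)|\le C$ and $|m(z(t))|\le Cm_8(t)e^{-s/16}$. For each $\kappa>0$,
$$
\int m_6(t)e^{-\kappa s}\dd t\le C_\kappa L(\Theta).
$$
\end{lemma}

\noindent\textit{Proof.}
The first bound follows from $|tb'|\le|b|+N$ and $|tN'|\le2N$. With $x=-b/(4s)$, write $1-z\theta_j=(1-it\theta_j)(1-w_j)$, where $w_j=xt\theta_j/(1-it\theta_j)$ and $|w_j|\le1/4$. Then
$$
\log|m(z)/m(it)|\le\tfrac12xb+\tfrac12x^2N\le-b^2/(16s).
$$
Also $|m(it)|\le m_8e^{-(N-8)/4}$ and $N+b^2/s\ge s-1$, which gives the second bound.

Let $\epsilon_r^2=\sum_{j>r}\theta_j^2$, $\tau=\theta_1+\cdots+\theta_5$, and $\eta=\eta(\Theta)$. From $1+t^2\epsilon_{r-1}^2\le(1+N)(1+t^2\theta_r^2)$ we get
\begin{equation}
\label{eq_decay}
m_6e^{-\kappa s}\le C_\kappa(|t|\epsilon_{r-1})^{-r/2},\qquad r=3,6.
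\end{equation}
Moreover $\eta\le|\theta_1+\theta_2|+\epsilon_2\le|\tau|+3\epsilon_2$, and $\tr\Theta=0$ gives $|b+t\tau|\le3+t^2\epsilon_5^2/2$.

We claim that $m_6e^{-\kappa s}\le C_\kappa(\eta|t|)^{-3/2}$. If $\epsilon_2\ge\eta/6$ or $|t|\epsilon_5^2\ge\eta/2$, this follows from \eqref{eq_decay}. Otherwise $|\tau|\ge\eta/2$, and it follows from $s\ge|b|\ge\eta|t|/4-3$. The claim suffices if $\eta\ge1/2$. If $\eta<1/2$, then \eqref{eq_eta} gives $|\theta_2|\ge1/5$, so $m_6\le C/(1+|t|)$, and we split the integral at $|t|=\eta^{-3}$. $\Box$

\medskip

Now let $\Lambda\in\T_n$ be diagonal, of unit norm and rank at least three, and let $A$ be its normalized minimizer. Apply the construction to the traceless matrix $\Theta=\beta A^{-1}\Lambda$, where $\beta=1/\|A^{-1}\Lambda\|$. Along the contour, write
$$
R=R_z=(A-z\beta\Lambda)^{-1},\qquad\langle\varphi\rangle=\int\varphi(z)m(z)\dd z\Big/\int m(z)\dd z.
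$$
The integrand in \eqref{eq_Z} is analytic and $O(|z|^{-3/2})$ in the sectors swept out by the deformation. Hence, for small symmetric $X$,
\begin{equation}
\label{eq_mgf}
\E_\nu e^{h'Xh/2}=\big\langle\det(I-RX)^{-1/2}\big\rangle.
\end{equation}
Expanding to second order gives $\langle R\rangle=I$ and
\begin{equation}
\label{eq_H}
H(X)-X=\big\langle(R-I)X(R-I)+\tfrac12\tr\big((R-I)X\big)(R-I)\big\rangle.
\end{equation}
We write $x\lesssim y$ to mean $x\le CL^Cy$, where $L=L(\Lambda)$.

\begin{lemma}
\label{lem_static}
{\rm(i)} $\|A-I\|$, $\|A^{-1}\|_\op$, $\|R\|_\op$, and $1/\rho(\Lambda)$ are all $\lesssim1$. Further,
$$
\|R-I\|^2+|\tr(R-I)|\lesssim s,\qquad|A_{jj}-1|+|\Lambda_{jj}|\lesssim J^{-1/2},\qquad|R_{jj}-1|\lesssim(s/J)^{1/2},
$$
the last two bounds holding whenever $|\theta_j|\le|\theta_J|$.

{\rm(ii)} For symmetric $X$ and $r\ge1$, $\ (\E_\nu|h'Xh-\tr X|^r)^{1/r}\lesssim r\|X\|$.

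{\rm(iii)} If $\tr(X\Lambda)=0$, then $\|X\|^2\lesssim\Var_\nu(h'Xh)$.
\end{lemma}

\noindent\textit{Proof.}
(i) Weight the standard normal law of $x\in\R^n$ by $1$, by $x_i^2$, or by $x_i^2x_j^2$ with $i\ne j$. In each case $x'\Theta x$ is a linear combination of independent chi-squared variables. Its law is therefore self-decomposable, and every self-decomposable law is unimodal \cite{Yamazato}. Without the weight, $x'\Theta x$ has mean zero, variance two, and bounded fourth moment, so it takes each sign with probability at least $c$. This persists under the weights, as does the bound on the second moment. Thus both $[-C,0]$ and $[0,C]$ have probability at least $c$. On one of these intervals the density is largest at $0$, so in each case the density at $0$ is at least $c$.

Put $\widetilde L=L(\Theta)$. Together with Lemma \ref{lem_contour}, the last paragraph gives $c\le Z(\Theta,I)\le C\widetilde L$ and
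\begin{equation}
\label{eq_avg}
|\langle\varphi\rangle|\le C\int|\varphi|\,m_8\,e^{-s/16}\dd t.
\end{equation}
Under $\nu$, the vector $x=A^{1/2}h$ is standard normal conditioned on $x'\Theta x=0$. Hence
\begin{equation}
\label{eq_lower}
A_{jj}=\E_\nu x_j^2\ge c/\widetilde L,\qquad\E_\nu(x_i^2x_j^2)\ge c/\widetilde L.
\end{equation}

Let $r_j=(1-z\theta_j)^{-1}$, so that $R_{jj}=r_j/A_{jj}$ and $A_{jj}=\langle r_j\rangle$. On the contour, $|r_j-1|^2$ is at most $C$ times the $j$th term of $N$, and $\sum(r_j-1)=zb/t+O(N)$. In particular $\|A-I\|\le C\widetilde L$.

Write $\Theta=\Theta_0+\Theta_1$, with $\Theta_0\in\mathcal E$ and $\|\Theta_1\|=\eta(\Theta)$. Since $A^{1/2}\Theta A^{1/2}=\beta\Lambda$ is traceless, the matrix $A^{1/2}\Theta_0A^{1/2}$, of rank at most two, has trace $-\tr((A-I)\Theta_1)$. As $\beta\ge c/\widetilde L$, it follows that $\eta(\Lambda)\le C\widetilde L^2\eta(\Theta)$, and so $\widetilde L\le CL$.

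The assertions now follow from the bounds on $r_j$. For the trace we use
$$
\tr(R-I)=\sum(r_j-1)+2+\sum(r_j-A_{jj})(A_{jj}^{-1}-1),
$$
and for $\rho$ we use $\rho=\beta(\det A)^{-1/2}Z(\Theta,I)$ and $\det A\le(\tr A/n)^n\le1$.

(ii) If $\|X\|\le cL^{-C}$, then
$$
\big|\det(I-RX)^{-1/2}e^{-\tr X/2}\big|\le\exp\big(\|R-I\|\,\|X\|+\|RX\|^2\big)\le\exp(1+s^{1/2}).
$$
By \eqref{eq_mgf} and \eqref{eq_avg}, $\E_\nu\exp\{\pm\frac12(h'Xh-\tr X)\}\lesssim1$, which implies (ii).

(iii) By sign symmetry, the contributions of the diagonal of $X$ and of the different off-diagonal pairs are uncorrelated. The off-diagonal pairs are handled by \eqref{eq_lower}. For $X=\diag(\xi)$, consider the vector field
$$
F(h)=|\Lambda h|^2Xh-(h'\Lambda Xh)\Lambda h.
$$
It is tangent to every level set of $h'\Lambda h$, and it vanishes to second order where $\Lambda h=0$. We may therefore integrate by parts on the cone, obtaining
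$$
\E_\nu\big[F\cdot\nabla(h'Xh)\big]=-\E_\nu\Big[(h'Xh-\tr X)\big\{|\Lambda h|^2(\tr X-h'XAh)+(h'\Lambda Xh)(h'\Lambda Ah)\big\}\Big].
$$
The left side equals $2\sum_{i<j}(\lambda_i\xi_j-\lambda_j\xi_i)^2\,\E_\nu(h_i^2h_j^2)$, which is $\gtrsim\|X\|^2$ by \eqref{eq_lower} and Lagrange's identity. By (i), (ii), and $\tr\Lambda=0$, the term in braces has $L^2(\nu)$ norm $\lesssim\|X\|$. The Cauchy--Schwarz inequality completes the proof. $\Box$

\medskip

By (i), the minimizer stays locally in a compact set of positive definite matrices. Since $Z$ is jointly continuous, $\rho$ is continuous on the matrices of rank at least three in each fixed dimension.

\subsection{Deleting one row and column}

Let $\Lambda\in\T_k$ have rank at least three, and let $\Q$ be the law of $u=h/|h|$ under $\nu_\Lambda$. Put $P=I-uu'$ and $\mu=P\Lambda P$. We regard $\mu$ as acting on $u^\perp$ or on $\R^k$, as convenient. Define
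$$
G_k(\Lambda)=(k-1)!\,\rho(\Lambda)^{k-1},\qquad\omega=\frac{k-2}{k-1}\bigg(\frac{\rho(\mu)\,(u'Au)^{1/2}}{\rho(\Lambda)}\bigg)^{k-2}.
$$
By \eqref{eq_polar},
\begin{equation}
\label{eq_step}
G_{k-1}(\mu)\,\delta(u'\Lambda u)\dd u=G_k(\Lambda)\,\omega\,\Q(\mathrm du).
\end{equation}
Thus $G_k$ would solve the recursion \eqref{eq_rec} exactly if $\omega$ had mean one.

Let $J=\lceil k^{1/10}\rceil$, and let $W$ be the projection onto the eigenvectors of $\Theta$ with $|\theta_j|>|\theta_J|$. Its rank is less than $k^{1/10}$. A unit vector $u$ with $u'\Lambda u=0$ is called \textit{light} for $\Lambda$ if $u'Wu\le k^{-1/20}$. For a polynomial $\varphi$, let $\|\varphi\|_2$ be its $L^2$ norm under the standard normal law. For polynomials of bounded degree, the normal $L^r$ norms, $1\le r<\infty$, are equivalent with constants independent of the dimension \cite[Chapter 5]{Janson}.

\begin{proposition}
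\label{prop_step}
Let $k$ be sufficiently large, $\|\Lambda\|=1$, and $L(\Lambda)\le(\log k)^2$.

{\rm(i)} If $X$ is symmetric with trace norm at most one, then
$$
|\E_\Q(u'Xu)-k^{-1}\tr X|\lesssim k^{-2},\qquad\E_\Q\exp\big(k|u'Xu|/(CL^C)\big)\le2.
$$
In particular, $\Q(u\text{ is not light})\le e^{-\sqrt k}$.

{\rm(ii)} If $u$ is light, then $\mu$ has rank at least three and $\|\mu-\Lambda\|\lesssim k^{-1/40}$. Moreover, for polynomials $\varphi$ on $\R^k$, with constants depending on the degree,
$$
|\E_{\nu_\Lambda}\varphi|\lesssim\|\varphi\|_2,\qquad|\E_{\nu_\mu}\varphi-\E_{\nu_\Lambda}\varphi|\lesssim k^{-1/40}\|\varphi\|_2.
$$

{\rm(iii)} Both $\E_\Q(\omega;\,u\text{ light})$ and $\E_\Q(\omega^2;\,u\text{ light})$ are $1+O(k^{-5/4})$.
\end{proposition}

\noindent\textit{Proof.}
Within this proof, $O(\cdot)$ includes a factor $CL^C$, and matrix errors are measured in Frobenius norm. Put $v=(R-I)u$, $\xi=u'(R-I)u$, and $y_z=|\xi|+|v|^2$. We measure the size of the step by
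$$
y=|\Lambda u|^2+|u'(A-I)u|+\Big(\int y_z^3\,m_6\,e^{-s/32}\dd t\Big)^{1/3},
$$
which is homogeneous of degree two in $u$.

\textit{Step 1: the size of a step.} If $\varphi$ is homogeneous of degree $2r$, then
\begin{equation}
\label{eq_hom}
\E_\nu\varphi(h)=\E(\chi^2_{k-2})^r\cdot\E_\Q\big[\varphi(u)/(u'Au)^r\big].
\end{equation}
By Lemma \ref{lem_static}(i)--(ii) and Minkowski's inequality, $y(h)$ and $h'Xh$ have $L^r(\nu)$ norms $\lesssim r$. Hence $ky$ and $k\,u'Xu$ have $L^r(\Q)$ norms $\lesssim r$. Since $|u'Au-1|\le y$, \eqref{eq_hom} with $r=1$ gives the estimate for the mean. Taking $X=k^{-1/10}W$ completes (i). By Lemma \ref{lem_static}(i),
\begin{equation}
\label{eq_light}
y\lesssim k^{-1/20}\qquad\text{for light }u.
\end{equation}

\textit{Step 2: restriction to $u^\perp$.} Let $u$ be light. Clearly $\|\mu-\Lambda\|\le2y^{1/2}$. If $\Lambda$ has rank at least five, then $\mu$ has rank at least three. Otherwise $W$ projects onto the range of $\Lambda$, so $u$ has a nonzero component in the kernel, and $\mu$ has the same rank as $\Lambda$.

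Let $A_*=PAP+uu'$, and let $\nu_*$ be the probability measure proportional to $\delta(h'\mu h)e^{-h'A_*h/2}\dd h$. By the Schur complement formulas, $\det(A_*-z\beta\mu)=(1+\xi)\det(A-z\beta\Lambda)$, and $R_*=(A_*-z\beta\mu)^{-1}$ satisfies
\begin{equation}
\label{eq_Rstar}
R_*-I=P\Big(R-I-\frac{vv'}{1+\xi}\Big)P.
\end{equation}
With $\phi=(1+\xi)^{-1/2}$, we therefore have
\begin{equation}
\label{eq_star}
Z(\mu,A_*)=\rho(\Lambda)\langle\phi\rangle,\qquad\E_{\nu_*}e^{h'Xh/2}=\big\langle\phi\det(I-R_*X)^{-1/2}\big\rangle/\langle\phi\rangle.
\end{equation}

The identity
$$
\mathrm{Im}\,\big(z(1+\xi)\big)=t\sum_j\frac{(u'e_j)^2}{A_{jj}\,|1-z\theta_j|^2},
$$
in which the $e_j$ are the coordinate vectors, shows that $1+\xi$ avoids the negative real axis. Because $u$ is light, it also shows that $|\phi|\lesssim(1+t^2\theta_8^2)^{1/2}$. Thus $(1+|\phi|)m_8\lesssim m_6$. By \eqref{eq_avg} and H\"older's inequality,
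\begin{equation}
\label{eq_rule}
|\varphi(z)|\lesssim s^C(1+|\phi|)\,y_z^r,\quad0\le r\le3,\qquad\text{implies}\qquad|\langle\varphi\rangle|\lesssim y^r.
\end{equation}

The contour lies in $|\mathrm{Re}\,z|\le|\mathrm{Im}\,z|$ and $\|A_*^{-1}\|_\op\lesssim1$, so $\|R_*\|_\op\lesssim1$. Also $R_*-R$ has rank at most two. The next three estimates follow from these facts when $y_z>1/2$, and from Taylor's formula and \eqref{eq_Rstar} when $y_z\le1/2$:
\begin{gather*}
\phi=1-\tfrac12\xi+\tfrac38\xi^2+O\big((1+|\phi|)y_z^3\big),\qquad\|R_*-R\|\lesssim y_z^{1/2},\\
\phi\,(R_*-I)=P\big(R-I-\tfrac12\xi(R-I)-vv'\big)P+O\big(s(1+|\phi|)y_z^2\big).
\end{gather*}
Let $F=H(uu')-uu'$. By \eqref{eq_H}, $F=\langle vv'+\frac12\xi(R-I)\rangle$. Hence $\|F\|\lesssim y$, $|Fu|\lesssim y^{3/2}$, and $u'Fu=\frac32\langle\xi^2\rangle=O(y^2)$; these three bounds do not require $u$ to be light. Averaging the estimates above and using $\langle R\rangle=I$, we obtain
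\begin{equation}
\label{eq_grad}
\log\langle\phi\rangle=\tfrac14u'Fu+O(y^3),\qquad\Delta:=\E_{\nu_*}(hh')-I=-F+O(y^{3/2}).
\end{equation}

By \eqref{eq_mgf}, the mean under $\nu$ of the Hermite tensor of order $2r$ is $(2r-1)!!$ times the symmetrization of $\langle(R-I)^{\otimes r}\rangle$, and the tensors of odd order have mean zero. Under $\nu_*$ the same holds with $\langle\phi(R_*-I)^{\otimes r}\rangle/\langle\phi\rangle$. By \eqref{eq_rule}, these averages have Hilbert--Schmidt norm $O(1)$ and differ by $O(y^{1/2})$. Expanding $\varphi$ in Hermite polynomials gives
\begin{equation}
\label{eq_poly}
|\E_\nu\varphi|\lesssim\|\varphi\|_2,\qquad|\E_{\nu_*}\varphi-\E_\nu\varphi|\lesssim y^{1/2}\|\varphi\|_2.
\end{equation}

\textit{Step 3: the new minimizer.} Define $H_*$ from $\nu_*$ as $H$ was defined from $\nu$. By \eqref{eq_poly}, $\|H_*-H\|_\op\lesssim y^{1/2}$. Since $H_*(\mu)=0$, Lemma \ref{lem_static}(iii) shows that the other eigenvalues of $H_*$ are $\gtrsim1$, and that the pseudoinverses satisfy $\|H_*^+-H^+\|_\op\lesssim y^{1/2}$.

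Replacing $A_*$ by $A_*-X$ changes the objective in \eqref{eq_rho} for $\mu$ by
$$
K(X)=\log\E_{\nu_*}\exp\big\{\tfrac12(h'Xh-\tr X)\big\}.
$$
This function is convex and is constant in the direction $\mu$. At $0$ it has gradient $\Delta/2$ and Hessian $H_*/2$. The proof of Lemma \ref{lem_static}(ii) applies to $\nu_*$, by \eqref{eq_star}, and shows that the third derivative of $K$ is $O(1)$ on $\|X\|\le cL^{-C}$. In view of \eqref{eq_light}, the minimum is attained at some $X=O(y)$, and
$$
\min K=-\tfrac14\tr\big(\Delta H_*^+(\Delta)\big)+O(y^3)=-\tfrac14\tr\big(FH^+(F)\big)+O(y^{5/2}).
$$
The density of $\nu_\mu$ relative to $\nu_*$ is thus $1+O(y)$ in $L^2(\nu_*)$. With \eqref{eq_poly}, applied to $\varphi$ and to $\varphi^2$, this proves (ii).

We have $\log(\rho(\mu)/\rho(\Lambda))=\log\langle\phi\rangle+\frac12(1-u'Au)+\min K$. Since $uu'$ is orthogonal to $\Lambda$, we also have $\tr(FH^+(F))-u'Fu=u'H^+(uu')u-1$. Therefore
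\begin{equation}
\label{eq_omega}
\log\frac{\rho(\mu)(u'Au)^{1/2}}{\rho(\Lambda)}=-\tfrac14\psi(u)+O(y^{5/2}),
\end{equation}
where $\psi$ is the quartic form
$$
\psi(h)=h'H^+(hh')h-|h|^4+\big(h'(A-I)h\big)^2.
$$
It satisfies $|\psi(u)|\lesssim y^2$ on the whole quadric.

\textit{Step 4: an exact cancellation.} By \eqref{eq_hom}, $\E_\nu[(h'Ah)(h'Xh)]=k\tr X$, which means that $H(A)=I$. The matrix $hh'$ has mean $I$ and covariance operator $2H$, of rank $\frac12k(k+1)-1$. Consequently
\begin{gather*}
\E_\nu\big[h'H^+(hh')h\big]=(k-2)+k(k+1)-2,\\
\E_\nu\big[(h'(A-I)h)^2-|h|^4\big]=\E_\nu\big[(h'Ah)^2-2(h'Ah)|h|^2\big]=k(k-2)-2k^2.
\end{gather*}
Hence $\E_\nu\psi=-4$ for every $\Lambda$, and \eqref{eq_hom} gives $\E_\Q\psi=-4/(k(k-2))+O(k^{-3})$.

For light $u$, write $\omega=\frac{k-2}{k-1}e^x$. By \eqref{eq_omega} and \eqref{eq_light}, $|x|\lesssim ky^2\lesssim k^{-1/20}\cdot ky$. The moment bounds of Step 1 then give
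$$
\E_\Q(x;\text{ light})=k^{-1}+O(k^{-3/2}),\qquad\E_\Q(x^2e^{2|x|};\text{ light})=O(k^{-2}).
$$
The term $k^{-1}$ cancels against the factor $(k-2)/(k-1)$, and (iii) follows. $\Box$

\subsection{An a priori bound}

For $\Lambda\in\T_n$, we now let $\Q$ denote the law under which $u_n,u_{n-1},\ldots,u_6$ are drawn successively, $u_j$ being the direction of a vector $h_j$ with law $\nu_{\Lambda_j}$. We call step $j$ light if $u_j$ is light for $\Lambda_j$. If $L(\Lambda_j)\le(\log j)^2$, let $\omega_j$ be the weight in \eqref{eq_step} multiplied by the indicator that step $j$ is light. Otherwise let $\omega_j=1$. Put $\Omega_k=\omega_{k+1}\cdots\omega_n$. By Proposition \ref{prop_step}(iii) and successive conditioning, for large $k$ and all $n\ge k$,
\begin{equation}
\label{eq_Omega}
\E_\Q(\Omega_k-1)^2\le Ck^{-1/4}.
\end{equation}
On the set where each step $j>k$ is light and has $L(\Lambda_j)\le(\log j)^2$, \eqref{eq_iter} and \eqref{eq_step} give
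\begin{equation}
\label{eq_change}
\frac{\sigma_\Lambda(\mathrm dU)}{G_n(\Lambda)}=\Omega_k\,\Q(\mathrm du_n\cdots\mathrm du_{k+1})\,\frac{\sigma_{\Lambda_k}(\mathrm du_k\cdots\mathrm du_1)}{G_k(\Lambda_k)}.
\end{equation}

We shall use Bernstein's inequality for martingales in the following form. Suppose that adapted increments $\Delta_n,\ldots,\Delta_{k+1}$ satisfy, conditionally on the past, $|\E\Delta_j|\le a/j^2$ and $\E\exp(j|\Delta_j|/a)\le2$. Then
\begin{equation}
\label{eq_bern}
\Pr\Big(\Big|\sum_{j>k}\Delta_j\Big|\ge x+a/k\Big)\le2\exp(-ckx^2/a^2),\qquad0<x\le a.
\end{equation}

Proposition \ref{prop_step} says nothing about the weight of a step that is not light. The next lemma avoids such steps by reordering the columns.

\begin{lemma}
\label{lem_apriori}
Fix $\eta_0>0$. For all sufficiently large $n$ and all $\Lambda\in\T_n$ with $\eta(\Lambda)\ge\eta_0$,
$$
g_n(\Lambda)\le e^{n^{1/3}}G_n(\Lambda),\qquad\sigma_\Lambda(u_n\text{ is not light})\le e^{-\sqrt n}\,G_n(\Lambda).
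$$
\end{lemma}

\noindent\textit{Proof.}
Let $\|\Lambda\|=1$ and $k_1=\lfloor n^{1/4}\rfloor$. Since $\Lambda$ is traceless, its third singular value is at least $\eta_0/(2n)$. By the Cauchy--Binet formula, some $3\times3$ minor of $U'\Lambda U$ has absolute value at least $n^{-7}$. Reserve seven columns of $U$. They are to include those that index this minor and, if there is one, a column $u_*$ that is not light for $\Lambda$. Every principal submatrix containing the reserved indices has third singular value at least $n^{-7}$. If its order is $k\ge k_1$, it therefore has $L\le1+7\log n\le(\log k)^2$.

Reorder the columns at random, filling the positions $n,n-1,\ldots,1$ in turn. For $k>k_1$, choose uniformly among the remaining unreserved columns that are light for the current compression. For $7<k\le k_1$, choose uniformly among all remaining unreserved columns. The reserved columns then fill the first seven positions in random order.

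At stage $k>k_1$, the values of $u'Wu$ over the $k$ remaining columns add up to the rank of the current $W$. So the number of choices is $k'\ge k-k^{3/20}-7$. It follows that no ordering has probability more than $e^{n^{1/5}}/n!$. Since $\sigma_\Lambda$ is permutation invariant, for every Borel set $B$,
\begin{equation}
\label{eq_reorder}
\int\Pr(\text{the reordering of }U\text{ lies in }B)\,\sigma_\Lambda(\mathrm dU)\le e^{n^{1/5}}\sigma_\Lambda(B).
\end{equation}

The reordered matrix always lies in the set $B_1$ on which all steps $k>k_1$ are light and $\Lambda_7$ has third singular value at least $n^{-7}$. On $B_1$, each step $7<k\le k_1$ in \eqref{eq_iter} has mass $(k-2)Z(\Lambda_k,I)\le n^C$. Also $g_7(\Lambda_7)\le n^C$ by \eqref{eq_fixed}, and $G_{k_1}(\Lambda_{k_1})\ge n^{-k_1}$ by Lemma \ref{lem_static}(i). Hence, by \eqref{eq_Omega} and \eqref{eq_change}, for every event $B_2$ determined by $u_n,\ldots,u_{k_1+1}$,
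\begin{equation}
\label{eq_crude}
\sigma_\Lambda(B_1\cap B_2)\le n^{Ck_1}\,G_n(\Lambda)\,\Q(B_2)^{1/2}.
\end{equation}
Together with \eqref{eq_reorder}, this proves the first assertion.

Now let $W$ be the projection belonging to $\Lambda$ itself. Put $T_k=\sum_{j\le k}u_j'Wu_j$ and $\ell=\lceil n/2\rceil$, so that $T_k\le T_n\le n^{1/10}$. Suppose that a reserved column has $w=u_*'Wu_*>n^{-1/20}$. In the reordering, the conditional mean of $T_k-T_{k-1}$ is at most $(T_k-w)/k'$. Therefore
$$
\E(T_\ell-w)\ge(T_n-w)\,\frac\ell n\,(1-Cn^{-17/20}),\qquad\text{and so}\qquad\E\Big(T_\ell-\frac\ell nT_n\Big)\ge\tfrac13n^{-1/20}.
$$
With probability at least $n^{-1/5}$, the reordered matrix thus lies in
$$
B_2=\Big\{T_\ell-\frac\ell nT_n\ge\tfrac14n^{-1/20},\ \text{ and }L(\Lambda_k)\le(\log k)^2\text{ for all }k>\ell\Big\}.
$$
Under $\Q$, stop the process $nT_k/k$ when the condition on $L$ fails. Its increments are $n(T_k/k-u_k'Wu_k)/(k-1)$, and $T_k$ is the trace of the compression of $W$. By Proposition \ref{prop_step}(i), \eqref{eq_bern} applies with $a=n^{1/10}(\log n)^C$, and it gives $\Q(B_2)\le\exp(-n^{2/3})$. The second assertion now follows from \eqref{eq_reorder} and \eqref{eq_crude}. $\Box$

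\subsection{The proof of Theorem \ref{th_main}}

Let $r_n=g_n/G_n$, a scale-invariant function. We must show that $r_n(\Lambda)\sim\sqrt2\,\rho(\Lambda)D(\Lambda)^{-1/2}$ when $\|\Lambda\|=1$. It is convenient to replace $\eta$ by the smooth quantity
$$
\chi(\Lambda)=\Big(\frac{\tr\Lambda^3}{\|\Lambda\|^3},\ \frac{\tr\Lambda^4}{\|\Lambda\|^4}-\frac12\Big).
$$
Along any sequence of matrices of unit norm, of any orders, $\chi\to0$ if and only if $\eta\to0$. Indeed, $\chi$ vanishes on $\mathcal E\setminus\{0\}$ and is Lipschitz near the unit sphere, uniformly in the order. Conversely, suppose that $\chi\to0$, and order the eigenvalues by absolute value. The inequalities $\lambda_1^2\ge\tr\Lambda^4$ and $|\tr\Lambda^3|\ge|\lambda_1|^3-(1-\lambda_1^2)^{3/2}$ force $\lambda_1^2\to\frac12$. The fourth power sum then forces $\lambda_2^2\to\frac12$, and the third forces opposite signs.

It is therefore enough to treat $|\chi(\Lambda)|\ge3\alpha$, for a fixed $\alpha>0$. Steps 1 and 2 assume only $|\chi(\Lambda)|\ge2\alpha$. Constants may now depend on $\alpha$, and $\varepsilon_k$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in $n\ge k$ and $\Lambda$.

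\medskip

\textit{Step 1: reduction to a corner of fixed order.} Let $B_k$ be the event that all steps $j>k$ are light and $|\chi(\Lambda_j)|\ge\alpha$ for all $j\ge k$. For $\|\Lambda\|=1$, $u'\Lambda u=0$, and $t_r=u'\Lambda^ru$, direct expansion gives
$$
\tr\mu^2=1-2t_2,\qquad\tr\mu^3=\tr\Lambda^3-3t_3,\qquad\tr\mu^4=\tr\Lambda^4-4t_4+2t_2^2.
$$
Hence
$$
\chi(\mu)-\chi(\Lambda)=\big(3(t_2\tr\Lambda^3-t_3),\ 4(t_2\tr\Lambda^4-t_4)\big)+O(t_2^2).
$$
Each component of the main term is of the form $u'Xu$, with $X$ traceless and of bounded trace norm. By Proposition \ref{prop_step}(i) and \eqref{eq_bern}, the $\Q$-probability that $|\chi|$ first falls below $\alpha$ at step $j$ is at most $Ce^{-cj}$. Thus $\Q(B_k^c)\le\varepsilon_k$.

To bound $\sigma_\Lambda(B_k^c)$, consider the sets $B_j\setminus B_{j-1}$, $j>k$. By \eqref{eq_Omega}, \eqref{eq_change}, and Lemma \ref{lem_apriori}, the part where step $j$ is not light has measure at most $Ce^{-\sqrt j}G_n(\Lambda)$. On the other part, $\alpha/2\le|\chi(\Lambda_{j-1})|<\alpha$ by Proposition \ref{prop_step}(ii). There $r_{j-1}(\Lambda_{j-1})\le e^{j^{1/3}}$, so the measure is at most $Ce^{j^{1/3}-cj}G_n(\Lambda)$. Summing over $j$ gives
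\begin{equation}
\label{eq_bad}
\sigma_\Lambda(B_k^c)\le\varepsilon_kG_n(\Lambda),\qquad0\le r_n(\Lambda)-\E_\Q\big(\Omega_k\,r_k(\Lambda_k);B_k\big)\le\varepsilon_k.
\end{equation}

Fix one large $k$. By Lemma \ref{lem_fixed} and the continuity of $\rho$, the function $r_k$ is bounded above and away from zero on $\{|\chi|\ge\alpha\}$. So \eqref{eq_bad} bounds $r_n$ in the same way on $\{|\chi|\ge2\alpha\}$, uniformly in $n$. Since $\alpha$ is arbitrary,
\begin{equation}
\label{eq_bounded}
c\le r_n\le C\qquad\text{on }\{|\chi|\ge\alpha/2\},\text{ for all }n\ge5.
\end{equation}

Let $\Pi=\sigma_\Lambda/g_n(\Lambda)$, and let $M_k$ be the leading $k\times k$ block of $nU'\Lambda U$. Let $\varphi_k$ be $1/r_k$ multiplied by a continuous cutoff that equals one for $|\chi|\ge\alpha$ and zero for $|\chi|\le\alpha/2$, and set $\varphi_k(0)=0$. The functions $\varphi_k$ are uniformly bounded, and they are continuous on $\T_k\setminus\{0\}$. By \eqref{eq_change},
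$$
\int_{B_k}\varphi_k(M_k)\dd\sigma_\Lambda=G_n(\Lambda)\,\E_\Q(\Omega_k;B_k).
$$
With \eqref{eq_Omega}, \eqref{eq_bad}, and \eqref{eq_bounded}, this yields
\begin{equation}
\label{eq_corner}
\big|1/r_n(\Lambda)-\E_\Pi\,\varphi_k(M_k)\big|\le\varepsilon_k.
\end{equation}
The same estimates show that, for every event $B$ determined by $u_n,\ldots,u_{n-K+1}$,
\begin{equation}
\label{eq_contig}
\Pi(B)\le C\,\Q(B)^{1/2}+\varepsilon_{n-K}.
\end{equation}

\textit{Step 2: the limiting law of the corner.} For $\|\Lambda\|=1$, let $\Xi(\Lambda)$ be the infinite array $(w_i'\Lambda w_j)$, where the $w_i$ are independent with law $\nu_\Lambda$. Its diagonal is zero. Its other entries have variance one and, by Lemma \ref{lem_static}(ii), $L^r$ norms at most $Cr$. Hence these arrays form a tight family, and every limit is determined by its moments.

Consider a sequence of matrices $\Lambda$ with $\|\Lambda\|=1$ and $|\chi(\Lambda)|\ge2\alpha$, whose orders $n$ tend to infinity, and for which $\Xi(\Lambda)$ converges in law to an array $\Xi$. Write $\Xi_k$ for the leading $k\times k$ block of $\Xi$. We claim that \emph{$r_n(\Lambda)$ converges, and that its limit depends only on the law of $\Xi$.}

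First we show that, under $\Q$ and for fixed $K$, the last $K\times K$ block of $nU'\Lambda U$ converges in law to $\Xi_K$. For $j>n-K$, let $\tilde h_j$ be $h_j$ plus an independent standard normal vector in the span of $u_{j+1},\ldots,u_n$. Given the past, $\tilde h_j$ has the law $\nu_{\Lambda_j\oplus0}$ on $\R^n$. If an earlier step was not light, which has probability $o(1)$, draw $\tilde h_j$ from $\nu_\Lambda$ instead. By Proposition \ref{prop_step}(ii), for polynomials of bounded degree,
$$
\big|\E(\varphi(\tilde h_j)\mid\text{past})-\E_{\nu_\Lambda}\varphi\big|\le o(1)\|\varphi\|_2.
$$
By the same proposition and the equivalence of normal $L^r$ norms, the mean of a nonnegative polynomial under either law is at most $C$ times its normal mean.

Take a monomial in the variables $\tilde h_i'\Lambda\tilde h_j$. Under independent standard normal vectors its second moment is bounded, since $\|\Lambda\|=1$ and $\tr\Lambda=0$. Replace the $\tilde h_j$ by independent $w_j$, one at a time, beginning with the vector drawn last. By the two preceding bounds, each replacement changes the mean by $o(1)$. The method of moments shows that $(\tilde h_i'\Lambda\tilde h_j)$ converges in law to $\Xi_K$. Finally, $|h_j|^2/n\to1$ in probability, so the vectors $\tilde h_j$ are obtained from the vectors $\sqrt n\,u_j$ by a triangular matrix that tends to $I_K$ in probability. This proves the convergence under $\Q$.

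Next, let $\varphi$ be a bounded continuous function of a $k\times k$ matrix, and take $K=mk$. Average $\varphi$ over $m$ disjoint diagonal blocks within the last $K$ indices. Under $\Q$, this average converges in law to the mean of $m$ independent copies of $\varphi(\Xi_k)$. By \eqref{eq_contig}, it converges to $\E\varphi(\Xi_k)$ in $\Pi$-probability as first $n$ and then $m$ tend to infinity. By permutation invariance, its $\Pi$-mean is $\E_\Pi\varphi(M_k)$. Therefore $M_k$ converges in law to $\Xi_k$ under $\Pi$.

By \eqref{eq_corner},
$$
\limsup_{n\to\infty}\big|1/r_n(\Lambda)-\E\varphi_k(\Xi_k)\big|\le\varepsilon_k+C\Pr(\Xi_k=0).
$$
The entries of $\Xi$ in positions $(1,2),(3,4),\ldots$ are independent and identically distributed, with variance one. So the right side tends to zero as $k\to\infty$, and the claim follows.

\medskip

\textit{Step 3: identification of the limit.} Fix $n$ and a matrix $\Lambda\in\T_n$ of unit norm and rank at least three. For $B>0$ with $\tr(B\Lambda)=0$, and $N>n$, let
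$$
\Lambda^B=B^{1/2}\Lambda B^{1/2}\oplus0\in\T_N.
$$
We let $N\to\infty$ with $\Lambda$ fixed.

Let $X$ be the $N\times n$ matrix whose rows are independent with law $\nu_\Lambda$, and write $X'X=NB$ and $B=I+N^{-1/2}Y$. Then $Y$ lies in the hyperplane $\Lambda^\perp$. By the polar decomposition of $X$ and the coarea formula, $X'X$ has on that hyperplane the density
\begin{equation}
\label{eq_wish}
\mathcal W_N(NB)\,\rho(\Lambda)^{-N}e^{-N\tr((A-I)B)/2}\,g_N(N\Lambda^B).
\end{equation}
Here $\mathcal W_N$ is the standard Wishart density with $N$ degrees of freedom, and volumes are those of the Frobenius norm. By homogeneity,
$$
g_N(N\Lambda^B)=N!\,N^{-N}\rho(\Lambda^B)^{N-1}\,r_N(\Lambda^B).
$$

A linear change of variables in \eqref{eq_Z} gives
$$
\log\rho(\Lambda^B)=1-\tfrac12\log\det B+\min_{A_1>0}\big\{\log Z(\Lambda,A_1)+\tfrac12\tr(A_1B-I)\big\}.
$$
By the implicit function theorem, the minimum is attained at $A_1=A-N^{-1/2}H^+(Y)+O(N^{-1})$. Hence, uniformly on $\|Y\|\le1$,
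$$
\log\frac{\rho(\Lambda^B)}{\rho(\Lambda)}=\frac{\tr((A-I)Y)}{2\sqrt N}+\frac{\|Y\|^2-\tr(YH^+(Y))}{4N}+O(N^{-3/2}).
$$
With $p=n(n+1)/2$, Stirling's formula gives $\mathcal W_N(NB)\sim(4\pi N)^{-p/2}e^{-\|Y\|^2/4}$. Substitute these expansions in \eqref{eq_wish} and recall that $\tr(A-I)=-2$. The density of $Y$ on the unit ball of $\Lambda^\perp$ is then
$$
(1+o(1))\,(4\pi)^{-p/2}\sqrt{2\pi}\ \frac{r_N(\Lambda^B)}{\rho(\Lambda)}\,e^{-\tr(YH^+(Y))/4}.
$$

On the other hand, by the central limit theorem, $Y$ converges in law to the normal distribution with density
$$
(4\pi)^{-(p-1)/2}D(\Lambda)^{-1/2}e^{-\tr(YH^+(Y))/4}.
$$
Integrate both densities over the unit ball. Since $r_N$ is continuous, the mean value theorem provides matrices $B_N\to I$ such that
\begin{equation}
\label{eq_ident}
r_N(\Lambda^{B_N})\to\sqrt2\,\rho(\Lambda)D(\Lambda)^{-1/2}.
\end{equation}
Clearly $\chi(\Lambda^{B_N})\to\chi(\Lambda)$ and $\|\Lambda^{B_N}\|\to1$. The array attached to $\Lambda^{B_N}$ is, before normalization, $(w_i'\Lambda w_j)$ with the $w_i$ drawn from the measure proportional to $\delta(h'\Lambda h)e^{-h'A_1h/2}\dd h$. As $A_1\to A$, it converges in law to $\Xi(\Lambda)$.

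\medskip

\textit{Step 4: conclusion.} Take any sequence of matrices $\Lambda$ of unit norm, with $|\chi(\Lambda)|\ge3\alpha$ and orders $n\to\infty$. Pass to a subsequence along which $\Xi(\Lambda)$ converges in law. For each member, choose $N$ so large that three conditions hold: $|\chi(\Lambda^{B_N})|\ge2\alpha$; the two sides of \eqref{eq_ident} differ by at most $1/n$; and the laws of the arrays attached to $\Lambda$ and $\Lambda^{B_N}$ are within $1/n$ in a fixed metric for weak convergence.

The two sequences of arrays have the same limit. By Step 2, so do $r_n(\Lambda)$ and $r_N(\Lambda^{B_N})$. Hence $r_n(\Lambda)-\sqrt2\,\rho(\Lambda)D(\Lambda)^{-1/2}\to0$, and by \eqref{eq_bounded} the ratio of these terms tends to one. Since the original sequence was arbitrary, the convergence is uniform. $\Box$

\subsection{The proofs of Proposition \ref{prop_exact}, Theorem \ref{th_S}, and Corollary \ref{cor_frames}}

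\noindent\textit{Proof of Proposition \ref{prop_exact}}:
The likelihood ratio relative to $\Sigma=0$ is $e^{\tr(\Sigma S)}\Psi_d(\Sigma)^{-n}$, so we may take $\Sigma=0$. Let $X=(x_1,\ldots,x_n)$ be a $d\times n$ standard normal matrix. Multiplying its law by $\prod_j\delta(|x_j|^2-1)$ gives $\kappa^n$ times the law of a uniform sample, where $\kappa=e^{-1/2}/(2^{d/2}\Gamma(d/2))$ is the $\chi_d^2$ density at $1$. For a uniform sample, almost surely all $x_i'x_j$ are nonzero and the $l_j$ are positive and distinct, since the exceptions form a proper analytic subset of a connected manifold.

In the singular value decomposition of a normal matrix $X$, the left and right singular vectors are uniform and are independent of each other and of $l$. The ordered roots have the density \cite[Section 3.2]{Muirhead}
$$
\frac{\pi^{q^2/2}}{2^{nd/2}\,\Gamma_q(n/2)\Gamma_q(d/2)}\prod_{j=1}^ql_j^{(|n-d|-1)/2}e^{-l_j/2}\prod_{i<j}(l_i-l_j).
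$$
In these coordinates the product of delta functions is $\delta(\sum l_j-n)\prod_{j\ge2}\delta(u_j'\Lambda_Su_j)$, with $U$ Haar distributed. Integrating over $U$ and dividing by $\kappa^n$ gives \eqref{eq_roots}. The same calculation with the Wishart density of $XX'$ gives \eqref{eq_f}. $\Box$

\bigskip

\noindent\textit{Proof of Theorem \ref{th_S}}:
The second assertion follows at once from Theorem \ref{th_main}. If $n\ge d+2$, then $\Lambda_S$ has the repeated smallest eigenvalue $-1$. Writing $a$ for its largest eigenvalue, we have
$$
\|\Lambda_S\|^2\ge a^2+2\ge\tfrac23(a+1)^2.
$$
Hence $\eta(\Lambda_S)\ge1/2$ throughout the sample space, and Theorem \ref{th_main} applies with $\eta_0=1/2$. $\Box$

\bigskip

\noindent\textit{Proof of Corollary \ref{cor_frames}}:
Here $\Lambda_S$ has the eigenvalues $(n-d)/d$ and $-1$, with multiplicities $d$ and $n-d$, so $\|\Lambda_S\|^2=n(n-d)/d$. By Lemma \ref{lem_min}, $A=\frac{n-2}nI$. For uniform $u$, the variable $\frac dn(1+u'\Lambda_Su)$ has the beta distribution with parameters $d/2$ and $(n-d)/2$. Thus \eqref{eq_polar} gives $\rho(\Lambda_S)=\rho_{n,d}$.

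Under $\nu$, the two blocks of $h$ have independent uniform directions, and their squared lengths are the fractions $d/n$ and $(n-d)/n$ of $|h|^2$. Also $\E_\nu|h|^4=n^3/(n-2)$. It follows that $H$ acts as multiplication by $n/(n-2)$ on $I$ and on the off-diagonal block. On the traceless matrices in the two diagonal blocks it has the additional factors $d/(d+2)$ and $(n-d)/(n-d+2)$. Hence $D(\Lambda_S)=D_{n,d}$, and the result follows from Theorem \ref{th_S}. $\Box$

\begin{thebibliography}{99}

\bibitem{BR} A. Bagyan and D. Richards. Complete asymptotic expansions and the high-dimensional Bingham distributions. arXiv preprint, 2023.

\bibitem{BN} O. Barndorff-Nielsen. On a formula for the distribution of the maximum likelihood estimator. \textit{Biometrika} 70 (1983), 343--365.

\bibitem{BH} A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \textit{Adv. in Appl. Math.} 45 (2010), 252--289.

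\bibitem{Bingham} C. Bingham. An antipodally symmetric distribution on the sphere. \textit{Ann. Statist.} 2 (1974), 1201--1225.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \textit{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \textit{Math. USSR-Izv.} 7 (1973), 345--356.

\bibitem{CMS} J. Cahill, D. G. Mixon, and N. Strawn. Connectivity and irreducibility of algebraic varieties of finite unit norm tight frames. \textit{SIAM J. Appl. Algebra Geom.} 1 (2017), 38--72.

\bibitem{CMZ} R. Coquereaux, C. McSwiggen, and J.-B. Zuber. Revisiting Horn's problem. arXiv:1905.09662.

\bibitem{Daniels} H. E. Daniels. Saddlepoint approximations in statistics. \textit{Ann. Math. Statist.} 25 (1954), 631--650.

\bibitem{Dryden} I. L. Dryden. Statistical analysis on high-dimensional spheres and shape spaces. \textit{Ann. Statist.} 33 (2005), 1643--1665.

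\bibitem{Janson} S. Janson. \textit{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{Jiang} T. Jiang. The limiting distributions of eigenvalues of sample correlation matrices. \textit{Sankhy\=a} 66 (2004), 35--48.

\bibitem{Kat} A. Katsevich. Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

\bibitem{KumeW} A. Kume and A. T. A. Wood. Saddlepoint approximations for the Bingham and Fisher--Bingham normalising constants. \textit{Biometrika} 92 (2005), 465--476.

\bibitem{LW} A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. \textit{J. Eur. Math. Soc.} 26 (2024), 1--40.

\bibitem{MM} E. S. Meckes and M. W. Meckes. Random matrices with prescribed eigenvalues and expectation values for random quantum states. arXiv:1711.02710.

\bibitem{Muirhead} R. J. Muirhead. \textit{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

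\bibitem{PY} N. S. Pillai and J. Yin. Edge universality of correlation matrices. \textit{Ann. Statist.} 40 (2012), 1737--1763.

\bibitem{TR} Y. Tang and N. Reid. Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

\bibitem{Yamazato} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \textit{Ann. Probab.} 6 (1978), 523--531.

\end{thebibliography}

\end{document}
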